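# A fourth-root dependence on the dimension for max-norm criticality in linearly constrained derivative-free optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

For general smooth nonconvex objectives, the standard worst-case bounds of derivative-free optimization are of order $n\epsilon^{-2}$ or larger, where $n$ is the dimension and $\epsilon$ the criticality tolerance. Random polling brings direct search down to this order in the unconstrained case, but deterministic finite differences reach it as well. The factor $n$ is known to be unavoidable in high dimension when the gradient is measured in the Euclidean norm.

In this paper, we show that the factor drops to $n^{1/4}$, up to logarithms, when the gradient is measured in the maximum norm. We assume exact function values, an objective bounded below, and a known Euclidean Lipschitz constant of the gradient. No sparsity or low-rank structure is required. Without constraints, our randomized method takes $\tilde{\mathcal O}(n+n^{1/4}\epsilon^{-2})$ evaluations in expectation. Every deterministic method needs $\Omega(n\epsilon^{-2}/\ln n)$ when, after normalization, $\epsilon^{-2}$ lies between a multiple of $\ln n$ and $n$. The upper bound extends to arbitrary linear constraints, with feasible evaluations only, given a strictly feasible initial point. It then acquires a term of order $\epsilon^{-1}$ that is polynomial in the problem size. On the unit simplex, it also holds for the usual Euclidean criticality measure. We do not prove that the exponent $1/4$ is optimal.

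## 1 Introduction

The cost of a derivative-free method is usually measured by the number of function values it needs to bring a criticality measure below $\epsilon$. For smooth unconstrained problems, deterministic direct search with sufficient decrease needs $\mathcal O(n^2\epsilon^{-2})$ values [21]. Gratton, Royer, Vicente, and Zhang [9] lowered this to $\mathcal O(n\epsilon^{-2})$ by polling along random directions. The same order is attained by Gaussian random search [14] and by gradient descent with finite differences.

Under linear constraints, polling directions are traditionally taken from the generators of approximate tangent cones [11]. The authors of [9] randomized this choice in [10]. They obtained a factor equal to the dimension of the feasible region when there are only equalities, and a factor $n^2$ when all variables are bounded. In the general case their factor depends on the number and the conditioning of the generators. Complexity bounds for other feasible polling sets are given in [19]. These results leave a basic question open: can randomization do better than every deterministic method, and so break the linear dependence on $n$?

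For the Euclidean norm of the gradient, it cannot. Xia and Yuan [22] proved a lower bound of order $n\epsilon^{-2}$ for randomized methods in high dimension. A smaller dependence on $n$ has been obtained under additional structure, such as sparse gradients [3] or a Hessian of small trace (see [17] and the references therein). Non-Euclidean stochastic methods [6, 20] also have a mild dependence on $n$, but in the nonconvex case they pay with a larger power of $\epsilon^{-1}$.

In this paper, we keep the standard class of objectives and measure criticality with respect to a finite set $D$ of directions. For the coordinate directions and no constraints, the measure is $\|\nabla f(x)\|_\infty$, the quantity that an unsuccessful coordinate poll controls. We prove the following.

- For every linearly constrained problem with a strictly feasible initial point, a randomized method needs $\tilde{\mathcal O}(n^{1/4}\ln^{3/4}(|D|)\,\epsilon^{-2})$ evaluations, plus terms of lower order in $\epsilon$ (Theorem 6.1). The leading term does not depend on degeneracy or conditioning. For polytopes with bounded diameter and polynomially many vertices, the bound applies to the criticality measure of [10].
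- For the maximum norm, deterministic methods need $\Omega(n\epsilon^{-2}/\ln n)$ evaluations over a range of tolerances, even without constraints (Theorem 3.1). Randomization can therefore gain a factor $n^{3/4}$, up to logarithms.

We are not aware of an earlier bound with the factor $n^{1/4}$ for this class of functions.

The exponent can be explained informally. Scale the problem so that a step along a descent direction in $D$ has length one and decreases $f$ by one. If the gradient changes by a vector of Euclidean norm $t$, about $t^2$ random differences update all its slopes along $D$. Such a change takes at least $t$ steps. This gives a cost of $t$ per step, which can be as large as $\sqrt n$. The argument so far combines Gaussian sketching [13] with the recursive estimation of gradient differences [15, 8, 2].

The new ingredient makes a change in the gradient produce decrease. We compute the steps at a point displaced against the change observed so far. With $t^2$ differences, the error in this displacement is much larger than the displacement itself. However, the error can be made Gaussian with a fixed variance, and then it essentially replaces $f$ by a fixed smoothing of $f$. Each change of size $t$ now yields an additional decrease of order $t^3/\sqrt n$. The cost per unit of decrease becomes
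$$\frac{t^2}{t+t^3/\sqrt n}\le n^{1/4}.$$
Computing steps at a displaced point recalls the extragradient method [12]. Counting estimation noise as part of an injected Gaussian is a device from stochastic-gradient Langevin methods [1].

The result concerns evaluation complexity with exact function values. The method uses finite differences, so it is not a pure direct search. Its absolute constants are very large, and we make no claim about practical performance.

The paper is organized as follows. Section 2 states the problem, and Section 3 treats deterministic methods. Section 4 contains the probabilistic estimates, and Section 5 analyzes the descent procedure. Section 6 incorporates the constraints and proves the main bound. Section 7 concludes.

The norm $\|\cdot\|$ is Euclidean. The notation $\mathcal O$ and $\Omega$ hides absolute constants. The notation $\tilde{\mathcal O}$ also hides powers of the logarithms of the dimension and of the number of constraints.

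## 2 Linearly constrained problems and criticality measures

We consider the problem
$$\min f(x)\quad\text{s.t.}\quad A(x-x_0)=0,\quad s_i(x)\ge 0,\ \ i=1,\dots,m,\tag{2.1}$$
where the $s_i$ are known affine functions and $m=0$ is allowed. Let $\mathcal F$ be the feasible region.

Let $D=-D$ be a finite set of vectors of norm at most one, and write $\|g\|_D=\max_{d\in D}d^\top g$. Our criticality measure is
$$\chi_D(x)=\max\{-\nabla f(x)^\top d:\ x+d\in\mathcal F,\ d\in\operatorname{conv}D\}.\tag{2.2}$$
This is the standard measure of [5] for a polyhedral trust region. The measure $\chi$ used in [10] has the Euclidean unit ball in place of $\operatorname{conv}D$. For $D_\oplus=\{\pm e_1,\dots,\pm e_n\}$ one has $\chi_{D_\oplus}\le\chi\le\sqrt n\,\chi_{D_\oplus}$. Without constraints, $\chi_{D_\oplus}(x)=\|\nabla f(x)\|_\infty$.

The equalities can be eliminated. Let the columns of $W$ be an orthonormal basis of the null space of $A$. Substitute $x=x_0+W\tilde x$ and replace $D$ by $W^\top D$. The measure (2.2) of the reduced problem is at least that of the original one.

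From now on there are no equalities, and $n\ge1$ is the reduced dimension. We discard constant constraints and scale the others so that $c_i=\nabla s_i$ has norm one.

**Assumption 2.1** *The gradient of $f$ is Lipschitz continuous on $\mathcal F$ in the Euclidean norm, with a known constant $\nu>0$. Moreover, $f(x_0)-\inf_{\mathcal F}f\le\Delta<\infty$.*

**Assumption 2.2** *The initial point is strictly feasible: $s_0=\min_i s_i(x_0)>0$. When $m=0$, we set $s_0=\infty$.*

A method obtains exact values of $f$ at feasible points of its choice and then outputs a point. Only the evaluations are counted.

## 3 Complexity in the deterministic case

Without constraints, gradient descent with finite differences reaches $\|\nabla f(x)\|_\infty\le\epsilon$ within $\mathcal O(n+n\nu\Delta\epsilon^{-2})$ evaluations. Deterministic methods gain at most a logarithm from the use of the maximum norm, at least in the following range.

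**Theorem 3.1** *There are absolute constants $c,C>0$ with the following property. Let $n\ge C$ and $C\ln n\le\nu\Delta\epsilon^{-2}\le n$. For every deterministic method that makes at most*
$$\frac{c\,n}{\ln n}\,\nu\Delta\epsilon^{-2}$$
*evaluations, there is a function satisfying Assumption 2.1 on $\mathcal F=\mathbb R^n$ for which the output $x$ has $\|\nabla f(x)\|_\infty>\epsilon$.*

The proof is in Appendix A. Like the Euclidean bound of [17], it combines a resisting oracle with a chain in the style of [4]. The additional difficulty is that a single partial derivative must remain large.

## 4 Sketches and random shifts

In this section and the next, $\varphi:\mathbb R^n\to\mathbb R$ has a $1$-Lipschitz gradient. Set $K=1000$ and
$$\Lambda=\ln(Kn|D|),\qquad M=\lceil K^8\Lambda\ln^2(2n)\rceil,\qquad \rho=K^6M^{3/4}n^{1/4}\ln^{1/2}(2n).\tag{4.1}$$
The quantity $\rho$ will be the cost per unit of decrease.

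Let $J$ be the largest positive integer with $K^{2J}\le n/\rho$, or $J=0$ if there is none. Put $t=K^J$. In both cases,
$$\frac{n}{K^2\rho}\le t^2\le n^{3/4}.\tag{4.2}$$

Until Algorithm 5.2 we suppose that $J\ge1$. Then $M\le\rho\le n$, $Mt^2\le n$, and $J+1\le\ln(2n)$. For $j\ge0$, define
$$t_j=K^j,\quad k_j=Mt_j^2,\quad R_j=K^{-3}t_j,\quad \tau_j=R_j^2/n,\quad \eta_j=K^{-4}t_j\sqrt{M/n}.\tag{4.3}$$
Note that $\eta_j\le K^{j-J-4}$.

**Definition 4.1** *Let $1\le j\le J$ and $b=\nabla\varphi(x')-\nabla\varphi(x)$. A sketch of $b$ at level $j$ draws independent standard Gaussian vectors $u_0,\dots,u_k$, where $k=k_j$. With $\beta_i=b^\top u_i$, it forms*
$$\hat r=\Big(\frac1k\sum_{i=1}^k\beta_i^2\Big)^{1/2},\qquad \hat b=\frac1k\sum_{i=1}^k\beta_iu_i,\qquad v=-\eta_j\hat b+\sigma u_0,$$
*where $\sigma=\max\{0,\tau_j-\eta_j^2\hat r^2/k\}^{1/2}$. We call $v$ the shift.*

In the algorithm, $\beta_i$ is replaced by the difference of two forward differences with step $h$. The resulting error is at most $h\|u_i\|^2$. For given $u_i$, the three outputs are uniformly continuous functions of $(\beta_i)$. We can therefore choose $h$, after drawing the $u_i$, so that $h\|u_i\|\le1/4$ and each output changes by at most $\zeta=\eta_1/K^2$.

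A sketch costs $2k_j+2\le4k_j$ evaluations. The statements below refer to the computed outputs.

**Lemma 4.1** *With probability at least $1-4e^{-2\Lambda}$, the following hold.*

*(a) If $\hat r\ge t_j$, then $\|b\|\ge0.9t_j$. If $\hat r<t_j$, then $\|b\|\le1.1t_j$.*

*(b) If $\|b\|\le2t_j$, then $\|\hat b-b\|_D\le1/(J+1)$.*

**Proof.** The case $b=0$ is immediate. Otherwise, let $P$ be the orthogonal projector onto $b^\perp$. The exact outputs satisfy
$$\hat r^2=\omega\|b\|^2,\qquad \hat b=\omega b+\frac{\hat r}{\sqrt k}Z,\qquad Z=\frac{\sum_i\beta_iPu_i}{\|\beta\|}.\tag{4.4}$$
Here $k\omega$ is chi-squared with $k$ degrees of freedom, and $Z\sim\mathcal N(0,P)$ is independent of $\beta$. By the usual tail bounds, each of the inequalities
$$|\omega-1|\le7\sqrt{\Lambda/k},\qquad \|Z\|_D\le\sqrt{6\Lambda}\tag{4.5}$$
fails with probability at most $2e^{-2\Lambda}$.

The first inequality gives $|\omega-1|\le7K^{-5}$, and (a) follows. Together, they bound the error of the computed $\hat b$ by
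$$11\|b\|\sqrt{\Lambda/k}+\zeta\le22\sqrt{\Lambda/M}+\zeta\le\frac1{J+1}$$
when $\|b\|\le2t_j$. This is (b). $\square$

The next lemma says that the shift is a Gaussian vector of fixed variance, translated by approximately $-\eta_jb$.

**Lemma 4.2** *There is a random vector $N\sim\mathcal N(0,\tau_jI)$, determined by $b$ and the $u_i$, with the following property. With probability at least $1-7e^{-2\Lambda}$, the conclusions of Lemma 4.1 hold and, if $\hat r<t_j$,*
$$\|N\|\le2R_j,\qquad \|v-N+\eta_jb\|\le\eta_jt_j/K^2.\tag{4.6}$$

**Proof.** If $b=0$ or the exact $\hat r$ exceeds $2t_j$, let $N=\sqrt{\tau_j}\,u_0$. Otherwise $\eta_j^2\hat r^2/k\le4K^{-2}\tau_j$, and we set, with exact quantities,
$$N=-\frac{\eta_j\hat r}{\sqrt k}Z+\sigma Pu_0+\sqrt{\tau_j}\,(I-P)u_0.$$
Given $\beta$, the three terms are independent Gaussian vectors whose covariances add up to $\tau_jI$. Hence $N$ has the stated law. The bound $\|N\|\le2R_j$ fails with probability at most $e^{-n/2}\le e^{-2\Lambda}$.

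For $b=0$, the exact shift equals $N$, and (4.6) follows. For $b\ne0$, the bound $\|(I-P)u_0\|\le2\sqrt\Lambda$ fails with probability at most $2e^{-2\Lambda}$. Suppose that this bound and (4.5) hold, and that the computed $\hat r$ is below $t_j$. By (4.4), the exact shift satisfies
$$v-N+\eta_jb=-\eta_j(\omega-1)b+(\sigma-\sqrt{\tau_j})(I-P)u_0.$$
The first term has norm at most $8K^{-5}\eta_jt_j$. The second has norm at most
$$2\sqrt{\tau_j\Lambda}=2K\eta_j\sqrt{\Lambda/M}\le2K^{-4}\eta_jt_j.$$
Adding $\zeta\le K^{-3}\eta_jt_j$ gives (4.6). $\square$

Define $\varphi_0=\varphi$ and $\varphi_j(x)=\mathbb E\,\varphi_{j-1}(x+N)$ with $N\sim\mathcal N(0,\tau_jI)$. These functions are used only in the analysis. Their gradients are $1$-Lipschitz. Since $\sum_{i\le j}R_i^2\le2R_j^2$, we have everywhere
$$|\varphi_j-\varphi|\le R_j^2,\qquad \|\nabla\varphi_j-\nabla\varphi\|\le2R_j.\tag{4.7}$$

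The steps taken from a shifted point depend on the shift. We handle this dependence through an estimate that is uniform over all sequences of steps.

**Lemma 4.3** *Fix $z\in\mathbb R^n$ and $1\le j\le J$, and let $N\sim\mathcal N(0,\tau_jI)$. Write*
$$h_q(w)=\varphi_{j-1}(z+q+w)-\varphi_{j-1}(z+w).$$
*With probability at least $1-e^{-2\Lambda}$, for every $\ell\ge1$ and every sum $q$ of $\ell$ elements of $D$,*
$$\varphi_j(z+q)-\varphi_j(z)\le h_q(N)+\frac{\ell}{4J}+\frac{\eta_j}{K^2}\big(3\|\nabla h_q(0)\|^2+20R_j^2\big).\tag{4.8}$$

**Proof.** The left-hand side equals $\mathbb E\,h_q(N)$. We use the Maurey–Pisier inequality [18, Theorem 2.2]: for a standard Gaussian vector $U$ and an integrable $C^1$ function $F$,
$$\mathbb E\exp(F(U)-\mathbb EF(U))\le\mathbb E\exp\big(\tfrac{\pi^2}{8}\|\nabla F(U)\|^2\big).$$

Let $\lambda=16J\Lambda$. Since $t_j\le\sqrt{n/M}$, we have $\lambda\tau_j/\eta_j\le\lambda/(K^2M)\le K^{-2}$. Take $F(U)=-\lambda h_q(\sqrt{\tau_j}\,U)$. As $\nabla h_q$ is $2$-Lipschitz,
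$$\|\nabla F(U)\|^2\le\lambda^2\tau_j\big(2\|\nabla h_q(0)\|^2+8\tau_j\|U\|^2\big).$$
Also, $\mathbb Ee^{s\|U\|^2}\le e^{2sn}$ for $0\le s\le1/4$. It follows that
$$\frac1\lambda\ln\mathbb E\,e^{\lambda(\mathbb Eh_q(N)-h_q(N))}\le\lambda\tau_j\big(3\|\nabla h_q(0)\|^2+20R_j^2\big).$$
By Markov's inequality, (4.8) fails for a given pair $(\ell,q)$ with probability at most $e^{-4\Lambda\ell}$. Finally, $\sum_{\ell\ge1}|D|^\ell e^{-4\Lambda\ell}\le e^{-2\Lambda}$. $\square$

We call a sketch *accurate* if the conclusions of Lemmas 4.1–4.3 hold, the last one with $z=x'$ and the vector $N$ of Lemma 4.2. Conditionally on the past, each sketch is accurate with probability at least $1-8e^{-2\Lambda}$.

## 5 Descent from shifted points

Algorithm 5.1 is recursive. A call at level $j$ takes steps until the gradient has changed by about $t_j$. It returns the sum of these steps and discards its shifts.

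---

**Algorithm 5.1:** $\mathrm{Descend}(j,x,\hat g)$, where $\hat g$ estimates $\nabla\varphi(x)$.

**Level $j=0$.** If $\|\hat g\|_D\le3$, end all active calls and propose $x$ as a *candidate*. Otherwise return a vector $d\in D$ that minimizes $d^\top\hat g$. This is a *step*.

**Level $j\ge1$.** Set $p=0$ and repeat the following *pass*.

1. Sketch $\nabla\varphi(x+p)-\nabla\varphi(x)$ at level $j$, obtaining $\hat r$ and $v$. If $\hat r\ge t_j$, return $p$.
2. Sketch $\nabla\varphi(x+p+v)-\nabla\varphi(x)$ at level $j$, obtaining $\hat b$.
3. Set $q=\mathrm{Descend}(j-1,\,x+p+v,\,\hat g+\hat b)$ and replace $p$ by $p+q$.

---

The procedure may be *interrupted* immediately after a step. Each active call, from the innermost outward, then adds the vector it receives to its $p$ and returns without further evaluations. A call is *complete* if it returns at level $0$ or through the test in item 1.

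For a pass that reaches item 3 and receives $q$, we write
$$z=x+p,\qquad b=\nabla\varphi(z)-\nabla\varphi(x),\qquad a=\nabla\varphi(z+q)-\nabla\varphi(z).$$
We let $N$ be the Gaussian vector of its first sketch.

**Lemma 5.1** *Suppose that the procedure starts at level $J$ with $\|\hat g-\nabla\varphi(x)\|_D\le1/(J+1)$, and that all sketches are accurate.*

*(a) Each pass that reaches item 2 has $\|v-N\|\le2\eta_jt_j$ and $\|v\|\le3R_j$.*

*(b) A candidate $x$ has $\|\nabla\varphi(x)\|_D\le4$. A step $d$ from $x$ has $\varphi(x+d)\le\varphi(x)-1$.*

*(c) A call at level $j$ that returns $p$ has $\|\nabla\varphi(x+p)-\nabla\varphi(x)\|\le2t_j$, and its passes have $\|a\|\le3t_{j-1}$.*

*(d) If $j\ge2$ and the inner call of a pass is complete, then $\|a\|\ge t_{j-1}/2$, and the inner call makes at least $t_{j-1}/2$ steps.*

**Proof.** Part (a) follows from (4.6), $\|b\|\le1.1t_j$, and $\eta_j\le K^{-4}$.

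The vector sketched in item 2 therefore has norm at most $2t_j$. By Lemma 4.1(b), each level adds at most $1/(J+1)$ to the error of $\hat g$. At level $0$ this error is at most one in $\|\cdot\|_D$. This proves the claim about candidates. A step has $d^\top\nabla\varphi(x)\le-2$, which proves the rest of (b).

We prove (c) by induction. At level $0$ it follows from $\|d\|\le1$. In a pass at level $j$, the vector $a$ differs from $\nabla\varphi(z+v+q)-\nabla\varphi(z+v)$ by at most $2\|v\|\le6t_{j-1}/K^2$. Hence $\|a\|\le3t_{j-1}$ and $\|b+a\|\le2t_j$.

For a complete inner call at a positive level, the same comparison and Lemma 4.1(a) give $\|a\|\ge t_{j-1}/2$. The number of steps is at least $\|q\|\ge\|a\|$. This proves (d). $\square$

For $j\ge1$, define
$$G_j=\eta_jt_{j-1}^2+t_{j-1}/J.$$
The two terms measure the decrease due to the shift and the decrease due to the steps. By the arithmetic–geometric mean inequality,
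$$G_j\ge2K^{-3/2}t_{j-1}^2(M/n)^{1/4}J^{-1/2}.$$
Together with (4.1) and (4.3), this gives
$$\frac{8k_j}{\rho}\le\frac{G_j}{K},\qquad G_j\le\frac{G_{j+1}}K,\qquad \eta_jt_j^2\le\frac{G_{j+1}}K.\tag{5.1}$$

The following result is the core of the analysis.

**Proposition 5.1** *Under the assumptions of Lemma 5.1, consider a complete or interrupted call at level $j$ from $x$. If it returns $p$ after $\ell$ steps and $E$ evaluations, then*
$$\varphi_j(x+p)-\varphi_j(x)\le-\Big(1-\frac j{2J}\Big)\ell-\frac E\rho+\frac{3G_{j+1}}K.\tag{5.2}$$

**Proof.** For $j=0$, this follows from Lemma 5.1(b). Let $j\ge1$. Consider a pass whose inner call makes $\ell'$ steps and $E'$ evaluations. Let $h=h_q$ be as in Lemma 4.3. The induction hypothesis reads
$$h(v)\le-\Big(1-\frac{j-1}{2J}\Big)\ell'-\frac{E'}\rho+\frac{3G_j}K.\tag{5.3}$$

We first move from $v$ to $N$. By (4.7), $\|\nabla h(w)-a\|\le2\|w\|+R_j$ for all $w$. On the segment from $N$ to $v$, this is at most $7R_j$. Lemma 5.1 and (4.6) then yield
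$$
\begin{aligned}
h(N)&\le h(v)-a^\top(v-N)+7R_j\|v-N\|\\
&\le h(v)+\eta_ja^\top b+3t_{j-1}\frac{\eta_jt_j}{K^2}+14R_j\eta_jt_j\\
&=h(v)+\eta_ja^\top b+\frac{17\eta_jt_{j-1}^2}K.
\end{aligned}\tag{5.4}
$$

We next average out $N$. Since $\|\nabla h(0)\|\le4t_{j-1}$, inequality (4.8) gives
$$\varphi_j(z+q)-\varphi_j(z)\le h(N)+\frac{\ell'}{4J}+\frac{\eta_jt_{j-1}^2}K.\tag{5.5}$$

Now introduce the potential
$$\Psi(p)=\varphi_j(x+p)-\frac{\eta_j}2\|\nabla\varphi(x+p)-\nabla\varphi(x)\|^2.$$
The pass makes $E''\le E'+8k_j$ evaluations. Add (5.3)–(5.5), and use (5.1) and the identity $2a^\top b=\|a+b\|^2-\|b\|^2-\|a\|^2$. We obtain
$$\Psi(p+q)-\Psi(p)\le-\Big(1-\frac j{2J}\Big)\ell'-\frac{E''}\rho-\Big[\frac{\eta_j}2\|a\|^2+\frac{\ell'}{4J}\Big]+\frac{22G_j}K.\tag{5.6}$$

If the inner call is complete, the bracket is at least $G_j/8$. For $j\ge2$, this is Lemma 5.1(d). For $j=1$, it follows from $\ell'=1$ and $\eta_1\le1/J$. In both cases the bracket absorbs the last term of (5.6).

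Sum (5.6) over the passes. An interrupted call has at most one pass with an incomplete inner call, which leaves at most $22G_j/K$. A complete call has no such pass, but its final sketch adds at most $4k_j/\rho\le G_j/K$. In either case,
$$\Psi(p)-\Psi(0)\le-\Big(1-\frac j{2J}\Big)\ell-\frac E\rho+G_j.$$
By Lemma 5.1(c), passing from $\Psi$ to $\varphi_j$ adds at most $2\eta_jt_j^2$. The result follows from (5.1). $\square$

We now group the work into rounds of $\mathcal O(n)$ evaluations. A *difference gradient* is a coordinate finite-difference estimate with Euclidean error at most $1/(J+2)$ and difference steps at most $1/4$. It costs $n+1$ evaluations. A *gradient move* from $w$ goes to $w-(t/4)\hat g/\|\hat g\|$, where $\hat g$ is a difference gradient at $w$. It stays at $w$ if $\hat g=0$.

---

**Algorithm 5.2:** One round, started at the origin.

1. Compute a difference gradient $\hat g$ at $0$.
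2. If $J=0$, run $\mathrm{Descend}(0,0,\hat g)$ and let $w$ be the returned vector, if any.
3. If $J\ge1$ and $\|\hat g\|\ge t/4$, obtain $w$ by a gradient move from $0$.
4. If $J\ge1$ and $\|\hat g\|<t/4$, run $\mathrm{Descend}(J,0,\hat g)$. Interrupt it after the first step at which it has made at least $t^2$ steps or at least $\rho t^2$ evaluations. If it returns $p$ by interruption, set $w=p$. If it is complete, obtain $w$ by a gradient move from $p$.
5. If a candidate was proposed, *certify* it provided that a difference gradient there has $\|\cdot\|_D\le9/2$. If none was proposed, *accept* $w$ provided that $\varphi(w)\le\varphi(0)-t^2/128$.

The round is abandoned before any evaluation outside the ball $\|w\|\le2t^2$.

---

**Proposition 5.2** *A round makes at most $20n$ evaluations. Any certified point $w$ satisfies $\|\nabla\varphi(w)\|_D\le5$. With probability at least $1/2$, the round certifies or accepts a point.*

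**Proof.** The second claim follows from item 5. If $J=0$, the argument for Lemma 5.1(b) shows that the round always succeeds. Let $J\ge1$.

A new call cannot return in its first pass, since it then sketches the zero vector. Hence each level makes at most three sketches before the first step, between consecutive steps, or after the last step. The call in item 4 therefore makes at most $\rho t^2+13k_J\le14n$ evaluations. The rest of the round makes at most $2n+3$.

Ignore for now the rule for abandoning the round. All sketches are accurate with probability at least $1-112ne^{-2\Lambda}\ge1/2$. Assume this event. The steps add up to a vector of norm at most $t^2$, and the active shifts to one of norm at most $4R_J$. Thus the round stays in the ball and is not abandoned. Any candidate is certified, by Lemma 5.1(b).

A gradient move with $\|\hat g\|\ge t/4$ changes $\varphi$ by at most
$$-\frac t4\Big(\frac t4-1\Big)+\frac{t^2}{32}\le-\frac{t^2}{64}.$$
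This settles item 3. If the call in item 4 returns $p$, then (5.2) and (4.7) give
$$\varphi(p)-\varphi(0)\le-\frac\ell2-\frac E\rho+\frac{3G_{J+1}}K+2R_J^2\le-\frac\ell2-\frac E\rho+\frac{t^2}{128}.$$
After an interruption, $\ell/2+E/\rho\ge t^2/2$, so $p$ is accepted. After a complete call, Lemma 4.1(a) gives $\|\nabla\varphi(p)\|\ge0.9t-t/4-1$. The gradient move then gains $t^2/64$, and $w$ is accepted. $\square$

In view of (4.2), a round costs as much as a fixed number of difference gradients. Yet an accepted point has a decrease of order $n/\rho$, which is $n^{3/4}$ up to logarithms when $|D|$ is polynomial in $n$.

## 6 Complexity in the probabilistic case

We treat the inequalities with a barrier and its Dikin ellipsoids, as is standard in interior methods (see, e.g., [7]). For small $\epsilon$, a wh-round fits inside one ellipsoid.

We need a simple extension property. There is an absolute constant $C_0\ge5$ such that any function with a $(5/C_0)$-Lipschitz gradient on a ball agrees, on the concentric ball of half the radius, with a function whose gradient is $1$-Lipschitz on $\mathbb R^n$. To see this, subtract the first-order Taylor polynomial at the center, multiply by a smooth radial cutoff, and add the polynomial back.

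Set
$$\mu=\frac{\epsilon}{4\max\{m,1\}},\qquad \bar\nu=\nu+4mn^{3/2}\epsilon,\qquad \theta=\frac{\epsilon}{20C_0\sqrt{\bar\nu}},$$
and define
$$\Phi(x)=f(x)+\mu\sum_{i=1}^m\ln\Big(1+\frac1{s_i(x)}\Big).$$
The parameters (4.1) are now computed with $|D|+2m$ in place of $|D|$, so that
$$\rho=\mathcal O\Big(n^{1/4}\ln^{3/4}\big(2n(|D|+m)\big)\ln^2(2n)\Big).\tag{6.1}$$

---

**Algorithm 6.1:** Feasible descent from shifted points.

Set $x=x_0$ and repeat the following.

1. Form $H=\bar\nu I+\mu\sum_ic_ic_i^\top/s_i(x)^2$ and
$$x(w)=x+\theta H^{-1/2}w,\qquad \varphi(w)=\frac{\Phi(x(w))}{C_0\theta^2},$$
$$D_x=\{\sqrt{\bar\nu}\,H^{-1/2}d:d\in D\}\cup\{\pm\sqrt\mu\,H^{-1/2}c_i/s_i(x):i\le m\}.$$
2. Run Algorithm 5.2 with $\varphi$ and $D_x$.
3. If $w$ is certified, output $x(w)$ and stop. If $w$ is accepted, replace $x$ by $x(w)$.

---

**Theorem 6.1** *Let Assumptions 2.1 and 2.2 hold, and let $\epsilon>0$. Algorithm 6.1 evaluates $f$ only at strictly feasible points and stops with probability one. Its output $x$ always satisfies $\chi_D(x)\le\epsilon$.*

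*With $\rho$ as in (6.1), let*
$$\mathcal B=n+\rho\,\big(\nu+mn^{3/2}\epsilon\big)\big(\Delta+\epsilon\ln(1+1/s_0)\big)\,\epsilon^{-2}.\tag{6.2}$$
*There is an absolute constant $C$ such that the number $K^f_\epsilon$ of evaluations satisfies*
$$\mathbb P(K^f_\epsilon>k)\le\exp\Big(-\frac k{Cn}\Big)\qquad\text{for all }k\ge C\mathcal B.\tag{6.3}$$
*In particular, $\mathbb E K^f_\epsilon=\mathcal O(\mathcal B)$.*

**Proof.** We first check that Proposition 5.2 applies. The vectors in $D_x$ have norm at most one, by the definition of $H$. If $m\ge1$, then
$$\frac\theta{\sqrt\mu}\le\frac1{20C_0n^{3/4}}.\tag{6.4}$$
Write $s_i=s_i(x)$. For $\|w\|\le4t^2$, inequalities (4.2) and (6.4) give
$$|s_i(x(w))-s_i|\le\theta\|w\|s_i/\sqrt\mu\le s_i/2.$$
All evaluated points are therefore strictly feasible.

The second derivative of $s\mapsto\ln(1+1/s)$ lies in $[0,s^{-2}]$. On the ball $\|w\|\le4t^2$, the barrier thus contributes at most $4\theta^2$ to the Lipschitz constant of the gradient of $\Phi(x(w))$. The objective contributes at most $\theta^2$. By the choice of $C_0$, the round runs exactly as it would on a function with a globally $1$-Lipschitz gradient.

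Next, let $x'$ be the output, $s_i'=s_i(x')$, and $y=H^{-1}\nabla\Phi(x')$. Certification and (6.4) give
$$\bar\nu\|y\|_D\le5C_0\theta\sqrt{\bar\nu}=\frac\epsilon4,\qquad |c_i^\top y|\le\frac{5C_0\theta}{\sqrt\mu}s_i\le\frac{s_i}4.$$
The identity $\nabla\Phi(x')=Hy$ can be written as
$$\nabla f(x')=\bar\nu y+\sum_i\lambda_ic_i,\qquad \lambda_i=\frac\mu{s_i'(1+s_i')}+\frac{\mu\,c_i^\top y}{s_i^2}.$$
The second term of $\lambda_i$ is at most $3\mu/(8s_i')$ in absolute value. Hence $|\lambda_i|\le2\mu/s_i'$, and $\lambda_i\ge0$ whenever $s_i'\le1$.

Let $d\in\operatorname{conv}D$ with $x'+d\in\mathcal F$. If $s_i'\le1$, use $-c_i^\top d\le s_i'$. Otherwise, use $|c_i^\top d|\le1$. In both cases $-\lambda_ic_i^\top d\le2\mu$. Thus
$$\chi_D(x')\le\epsilon/4+2m\mu\le\epsilon.$$

It remains to count the rounds. Each accepted point decreases $\Phi$ by at least $C_0\theta^2t^2/128$. Moreover,
$$\Phi(x_0)-\inf\Phi\le\Delta+\epsilon\ln(1+1/s_0).$$
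By (4.2), the number of accepted points is at most a deterministic number $S=\mathcal O(\mathcal B/n)$.

Conditionally on the past, each round certifies or accepts a point with probability at least $1/2$. By the Azuma–Hoeffding inequality, the probability of not stopping within $r\ge4S$ rounds is at most $e^{-r/8}$. Each round costs at most $20n$ evaluations, and (6.3) follows. $\square$

For a fixed problem with $\Delta>0$ and all sufficiently small $\epsilon$, Theorem 6.1 gives
$$K^f_\epsilon=\mathcal O(\rho\,\nu\Delta\epsilon^{-2}),\tag{6.5}$$
with a failure probability exponentially small in $\epsilon^{-2}$. The term $mn^{3/2}\epsilon$ in (6.2) is dominated by $\nu$ only when $\epsilon\le\nu/(mn^{3/2})$.

### Only bounds

Take $D=D_\oplus$, so that $m\le2n$ and $\rho=\mathcal O(n^{1/4}\ln^{11/4}(2n))$. At the output, no feasible displacement of $\ell_1$-norm at most one decreases the linearization of $f$ by more than $\epsilon$. For small $\epsilon$, the cost is $\tilde{\mathcal O}(n^{1/4}\nu\Delta\epsilon^{-2})$, however many variables are bounded. This criterion is weaker than the Euclidean one of [10], by a factor of up to $\sqrt n$.

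### Only linear equalities

When $m=0$, there is no barrier. For the coordinate directions and every $\epsilon>0$, the expected cost is
$$\tilde{\mathcal O}\big(n+n^{1/4}\nu\Delta\epsilon^{-2}\big),$$
where $n$ is the dimension of the null space. Combining the unconstrained case with Theorem 3.1 gives the announced separation.

**Corollary 6.1** *Let $\mathcal F=\mathbb R^n$ with $n$ sufficiently large, and let $\nu\Delta\epsilon^{-2}=n$. Under Assumption 2.1, a point with $\|\nabla f(x)\|_\infty\le\epsilon$ can be found with $\mathcal O(n^{5/4}\ln^{11/4}n)$ evaluations in expectation. Every deterministic method needs $\Omega(n^2/\ln n)$ evaluations in the worst case.*

### Polytopes with few vertices

Let $\mathcal F$ be a polytope with $V$ vertices, and put $R=\max\{1,\operatorname{diam}\mathcal F\}$. Let $D$ consist of the differences of the vertices divided by $R$. Then $|D|\le V^2$. Every feasible displacement, divided by $R$, is feasible and belongs to $\operatorname{conv}D$. Hence $\chi\le R\chi_D$.

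For small $\epsilon$, the criterion $\chi(x)\le\epsilon$ of [10] is therefore met within
$$\tilde{\mathcal O}\big(n^{1/4}\ln^{3/4}(V)\,R^2\nu\Delta\epsilon^{-2}\big)$$
evaluations, with overwhelming probability. On the unit simplex, this is $\tilde{\mathcal O}(n^{1/4}\nu\Delta\epsilon^{-2})$.

## 7 Conclusions

We have shown that criticality with respect to polynomially many directions can be reached with a leading evaluation cost of order $n^{1/4}\epsilon^{-2}$, up to logarithms. This holds for arbitrary linear constraints, given exact values, a Lipschitz constant of the gradient, and a strictly feasible initial point. Already without constraints, randomization is polynomially more efficient for this task than any deterministic method.

Several questions remain. The power $\epsilon^{-2}$ cannot be improved, since it is optimal up to logarithms in dimension six even when gradients are available [16]. We have no matching randomized lower bound for the factor $n^{1/4}$. It would also be useful to reduce the lower-order terms in (6.2), and to know whether a sublinear factor is possible with comparisons alone or with noisy values.

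## A Proof of Theorem 3.1

**Proof.** The notation of this appendix is independent of that in Sections 4–6. Let $r=\lceil17\ln n\rceil$ and $Q=\lfloor n/8\rfloor$. Let $N\ge1$ be an integer with $Nr\le n/2$. Split the variables into blocks $y_1,\dots,y_N\in\mathbb R^r$ and a block $x$ of dimension at least $n/2$.

*The construction.* Fix a smooth nondecreasing function $\sigma$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Fix a smooth nondecreasing function $\phi$ that vanishes on $(-\infty,0]$, is constant on $[5,\infty)$, and satisfies $\phi'\ge1+2\max\sigma'$ on $[1,4]$. Define
$$g(u,p)=2+\phi(p)+\big(1-\sigma(p-2)\big)\Big(\sin u+\tfrac14\sin^2u\,\tanh p\Big).$$
This function is nonnegative and bounded, with bounded first and second derivatives. It has the following properties.

1. $g(0,p)=2$ for $p\le0$.
2. $\partial_ug=0$ for $p\ge3$.
3. $\partial_pg\ge0$ everywhere, and $\partial_pg\ge1$ for $1\le p\le4$.
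4. For $|p|\le1$, one has $\partial_pg\ge\frac1{10}\sin^2u$ and $|\partial_ug|\ge\frac12|\cos u|$.

Let $\theta_1,\dots,\theta_N\in\mathbb R^r$ be unit vectors. Let $a_1,\dots,a_N$ be orthonormal vectors in the $x$-block, with indices $i_1,\dots,i_N$ such that
$$(a_j)_{i_j}\ge1/\sqrt2,\qquad (a_l)_{i_j}=0\quad\text{for }l>j.\tag{A.1}$$
Write $\pi(y)=\sqrt{1+\|y\|^2}$, $u_j=a_j^\top x$, and $p_j=\theta_j^\top y_j-\pi(y_j)/2$. With $p_0=4$ and $c_0=1/80$, set
$$F(x,y)=c_0\sum_{j=1}^N\big(\pi(y_j)-1\big)-\sum_{j=1}^N\sigma(p_{j-1}-3)\,g(u_j,p_j).\tag{A.2}$$
Each $y_j$ occurs in a bounded number of terms, and the $a_j$ are orthonormal. Hence, for an absolute constant $C_1$, the gradient of $F$ is $C_1$-Lipschitz and $F(0)-\inf F\le C_1N$.

*A large partial derivative.* We claim that
$$p_N<4\quad\Longrightarrow\quad\|\nabla F\|_\infty\ge\frac1{320\sqrt r}.\tag{A.3}$$
Let $j$ be the first index with $p_j<4$. Then
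$$\nabla_{y_j}F=\Big(c_0+\frac\kappa2\Big)\frac{y_j}{\pi(y_j)}-\kappa\theta_j$$
for some $\kappa\ge\partial_pg(u_j,p_j)\ge0$. We distinguish three cases.

If $\kappa\ge4c_0$, the component of this vector along $\theta_j$ is at most $-c_0$.

If $p_j<-1$, then $\|y_j\|>1/3$ and
$$y_j^\top\nabla_{y_j}F=c_0\frac{\|y_j\|^2}{\pi(y_j)}-\kappa\Big(p_j+\frac1{2\pi(y_j)}\Big)\ge\frac{c_0}4\|y_j\|.$$
In these two cases, $\|\nabla_{y_j}F\|\ge c_0/4$, and (A.3) follows.

In the remaining case, property 3 gives $|p_j|\le1$. Property 4 then gives $\sin^2u_j<1/2$ and $|\partial_ug(u_j,p_j)|\ge1/(2\sqrt2)$. By property 2 and (A.1), only the $j$-th term of the second sum contributes to $\partial F/\partial x_{i_j}$. Thus $|\partial F/\partial x_{i_j}|\ge1/4$. This proves (A.3).

*The resisting oracle.* Consider a deterministic method that starts at the origin and makes at most $NQ$ evaluations. Pad these to exactly $NQ$ and divide them into $N$ consecutive batches of size $Q$.

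Answer batch $j$ with (A.2), modified as follows: replace $g(u_j,p_j)$ by $2$, and delete all later terms of the second sum. These answers involve only the vectors $a_l$ and $\theta_l$ with $l<j$.

After batch $j$, choose $\theta_j$ such that $\theta_j^\top y_j\le\|y_j\|/2$ at all points evaluated so far. For $j=N$, impose the same condition at the output. A uniformly random unit vector violates one such condition with probability at most $e^{-r/8}$. There are at most $n^2$ conditions, so the choice is possible. At all these points, $p_j<0$.

Next, take the span of the $x$-parts of batch $j$ and of the vectors $a_l$ and $e_{i_l}$ with $l<j$. Its dimension is at most $Q+2N\le n/4$. Let $P$ be the projector onto its orthogonal complement in the $x$-block. The trace of $P$ is at least half the dimension of this block. Hence some index $i_j$ has $\|Pe_{i_j}\|^2\ge1/2$. Set $a_j=Pe_{i_j}/\|Pe_{i_j}\|$. The resulting vectors are orthonormal and satisfy (A.1).

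At a point of batch $j$, we have $u_j=0$ and $p_l<0$ for all $l\ge j$. By property 1, the answer given there equals the value of the final function $F$. The output has $p_N<0$, so (A.3) applies to it.

*Scaling.* Let $f(z)=\nu\gamma^2F((z-x_0)/\gamma)/C_1$, with $\gamma=640C_1\sqrt r\,\epsilon/\nu$. The gradient of $f$ is $\nu$-Lipschitz, and its maximum norm at the output is at least $2\epsilon$. The initial gap is at most $\nu\gamma^2N$. We may therefore take
$$N=\left\lfloor\frac{\nu\Delta\epsilon^{-2}}{640^2C_1^2\,r}\right\rfloor.$$
Assuming without loss of generality that $C_1\ge1$, the range in the theorem ensures that $N\ge1$ and $Nr\le n/2$. Since $NQ=\Omega(n\nu\Delta\epsilon^{-2}/\ln n)$, the proof is complete. $\square$

## References

[1] S. Ahn, A. Korattikara, and M. Welling. Bayesian posterior sampling via stochastic gradient Fisher scoring. In *Proc. ICML*, 2012.

[2] H. Asi, V. Feldman, T. Koren, and K. Talwar. Private stochastic convex optimization: Optimal rates in $\ell_1$ geometry. In *Proc. ICML*, 2021.

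[3] H. Cai, D. McKenzie, W. Yin, and Z. Zhang. Zeroth-order regularized optimization (ZORO): Approximately sparse gradients and adaptive sampling. *SIAM J. Optim.*, 32:687–714, 2022.

[4] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 184:71–120, 2020.

[5] A. R. Conn, N. I. M. Gould, and Ph. L. Toint. *Trust-Region Methods*. SIAM, Philadelphia, 2000.

[6] J. C. Duchi, M. I. Jordan, M. J. Wainwright, and A. Wibisono. Optimal rates for zero-order convex optimization: The power of two function evaluations. *IEEE Trans. Inform. Theory*, 61:2788–2806, 2015.

[7] P. Dvurechensky and M. Staudigl. Barrier algorithms for constrained non-convex optimization. arXiv:2404.18724, 2024.

[8] C. Fang, C. J. Li, Z. Lin, and T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. In *Proc. NeurIPS*, 2018.

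[9] S. Gratton, C. W. Royer, L. N. Vicente, and Z. Zhang. Direct search based on probabilistic descent. *SIAM J. Optim.*, 25:1515–1541, 2015.

[10] S. Gratton, C. W. Royer, L. N. Vicente, and Z. Zhang. Direct search based on probabilistic feasible descent for bound and linearly constrained problems. *Comput. Optim. Appl.*, 72:525–559, 2019.

[11] T. G. Kolda, R. M. Lewis, and V. Torczon. Stationarity results for generating set search for linearly constrained optimization. *SIAM J. Optim.*, 17:943–968, 2006.

[12] G. M. Korpelevich. The extragradient method for finding saddle points and other problems. *Ekonomika i Matematicheskie Metody*, 12:747–756, 1976.

[13] P. Mathé. Random approximation of Sobolev embeddings. *J. Complexity*, 7:261–281, 1991.

[14] Yu. Nesterov and V. Spokoiny. Random gradient-free minimization of convex functions. *Found. Comput. Math.*, 17:527–566, 2017.

[15] L. M. Nguyen, J. Liu, K. Scheinberg, and M. Takáč. SARAH: A novel method for machine learning problems using stochastic recursive gradient. In *Proc. ICML*, 2017.

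[16] W. Ou, A. Paudice, and X. Wang. Finding stationary points in fixed dimension: The optimality of gradient descent and the power of randomization. arXiv:2612.42959.

[17] Y. Peng, Z. Tang, and W. Jia. Lower bounds for smooth nonconvex zeroth-order optimization: The price of determinism under low curvature trace. arXiv:2610.27550, 2026.

[18] G. Pisier. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Math. 1206, pages 167–241. Springer, 1986.

[19] L. Roberts and C. W. Royer. Work on polling sets for constrained direct search, as described in *From Frank-Wolfe to Projected-Vertex Descent*, arXiv:2612.20602, 2026 (reference 32 there).

[20] W. Shao and S. Albayrak. Adaptive zeroth-order optimisation of nonconvex composite objectives. Preprint, 2022.

[21] L. N. Vicente. Worst case complexity of direct search. *EURO J. Comput. Optim.*, 1:143–153, 2013.

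[22] Y. Xia and X.-T. Yuan. On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652, 2026.
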